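# The Value of Knowing the Uncertainty Set in Network Revenue Management Under the Multinomial Logit Choice Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust assortment models take an uncertainty set as input. We ask how much revenue a firm loses if it does not have one. The firm sells products that draw on $m$ resources to $T$ customers, who arrive independently from $K\le T$ observed segments. Each customer follows a multinomial logit model whose weights an adversary selects, period by period, from a fixed uncertainty set for that segment. Assortments are unrestricted, revenues are bounded, and capacities are proportional to $T$.

We determine the minimax loss in worst case revenue from not knowing the sets, over catalogs of all sizes, for fixed $m$ and large $T$. With one segment, the loss is of order $\sqrt T$. With $K\ge2$ segments, it is of order $K^{1/3}T^{2/3}$ for one resource and $K^{1/4}T^{3/4}$ for three or more. For two resources, the latter rate holds up to a factor $(\log T)^{1/4}$.

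The upper bounds come from bid price policies that estimate no preference weights. Their guarantees hold for all uncertainty sets at once and do not depend on the number of products. The lower bounds for $K\ge2$ use catalogs of size polynomial in $T$ and an adversary who moves the shadow prices along a random walk. The exponent is set by how often the walk returns.

## 1. Introduction

A firm that does not trust its estimate of a choice model can specify a set of plausible parameters and plan for the worst of them. Rusmevichientong and Topaloglu (2012) show that this approach is tractable under the multinomial logit model, even when a single resource must be rationed and the parameters change adversarially in every period. The firm still has to supply the set. A set that is too small gives no protection, and one that is too large gives away revenue. Their paper leaves open whether sales observations could be used to refine the set.

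In this paper, we ask whether the set is needed at all. We call a policy *blind* if it receives no information about the uncertainty sets. We want one blind policy that, whatever the true sets are, earns nearly as much as the optimal robust policy designed for them. Estimation is of little help here, since the weights can differ for every customer and there can be more products than customers.

We study a network with $m$ resources and $K$ observed customer segments, such as the origin-destination markets of an airline. Each segment has its own uncertainty set, which does not change over time. Any assortment of available products may be offered, and capacities are proportional to the horizon $T$. Our main result (Theorem 4.1) gives the order of the smallest loss that a blind policy can guarantee over all catalogs and all uncertainty sets, for fixed $m$ and large $T\ge K$.

| Segments | Resources | Loss from not knowing the uncertainty sets |
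|---|---|---|
| $K=1$ | $m\ge1$ | $\sqrt T$ |
| $K\ge2$ | $m=1$ | $K^{1/3}T^{2/3}$ |
| $K\ge2$ | $m=2$ | between $K^{1/4}T^{3/4}/(\log T)^{1/4}$ and $K^{1/4}T^{3/4}$ |
| $K\ge2$ | $m\ge3$ | $K^{1/4}T^{3/4}$ |

Section 3 considers the problem without inventories. There, an uncertainty set matters only through one number, and we give a rule that tracks this number under adversarial weights (Theorem 3.2).

Section 4 turns to networks. A firm that knows the sets can come within $O(\sqrt T)$ of a fluid bound (Theorem 4.3). A blind firm can approach the same bound by restricting itself to a small number of bid price vectors and learning a threshold for each (Theorem 4.4). With one segment, a single threshold suffices and the loss is $O(\sqrt T)$ (Theorem 4.5).

Section 5 shows that the slower rates for several segments cannot be avoided (Theorem 5.1). We construct uncertainty sets, on catalogs that grow polynomially with $T$, in which every vector of shadow prices hides a separate fact about how two segments should share capacity. The adversary moves the shadow prices along a random walk. In one dimension the walk returns often, so the firm can reuse what it has learned. In three dimensions it keeps reaching new points.

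The overall message is that an uncertainty set has no first order value in this model. Its second order value is small with one segment, and becomes polynomially larger as soon as two segments compete for a resource.

## 2. Literature Review

Talluri and van Ryzin (2004) introduce single leg revenue management under customer choice. Gallego et al. (2004) and Liu and van Ryzin (2008) develop the fluid approximation for networks, and we use the sales-based form of Gallego et al. (2015). For known logit weights, Li et al. (2026) obtain a loss that is bounded in $T$ on each fixed instance. Robust formulations include Perakis and Roels (2010) for networks without choice and Désir et al. (2024) for Markov chain choice. These papers take the parameters or the uncertainty set as given.

A second line of work learns fixed logit weights. Without inventories or assortment constraints, Chen, Wang and Zhou (2021) show that the optimal regret is of order $\sqrt T$ for any number $n$ of products. The idea of searching over a revenue threshold, which we use in Section 3, is central to their work. With inventories, Cheung and Simchi-Levi (2017) and Aznag et al. (2021) obtain bounds that are polynomial in $n$, the latter of order $n+\sqrt{nT}$ up to logarithms for large inventories. They also allow assortment constraints, which we do not.

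For changing weights without inventories, Foussoul et al. (2023) bound the regret in terms of $n$ and the amount of change. Chen, Han and Wang (2021) compete with the best fixed assortment of a given size. Our benchmark is the robust optimum, and we place no limit on the amount of change.

The closest benchmark appears in the adversarial stochastic input model of Devanur et al. (2019), who compete with the worst distribution in a sequence. Their algorithm sees each request before acting and is given a parameter of the instance in advance. Mannor et al. (2014) study approachability in unknown games with observed payoff vectors, and use blocks of periods much as we do in Theorem 4.4.

Several of our tools are standard. The pacing argument follows Badanidiyuru et al. (2018) and Balseiro et al. (2023). The horizon-dependent bonus is in the spirit of Audibert and Bubeck (2009), and rounding to a grid is in the spirit of Kleinberg (2004). Akan and Ata (2009) connect bid prices with martingales, and Dekel et al. (2014) use random walks in lower bounds for bandits. We are not aware of earlier work that determines the cost of an unknown uncertainty set, or that exhibits the dependence on segments and resources shown above.

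## 3. A Static Model: Tracking the Robust Threshold

The products are indexed by $\mathcal A=\{1,\ldots,n\}$, and option $0$ stands for no purchase. A customer with preference weights $v\in\mathbb R_+^n$ and $v_0=1$ who is offered $S\subseteq\mathcal A$ chooses $i\in S\cup\{0\}$ with probability $\phi_i(S,v)=v_i/(1+\sum_{l\in S}v_l)$. The choice probabilities of every assortment lie in the convex set

$$Y(v)=\Big\{y\in\mathbb R_+^{n+1}:\ \sum_{i=0}^n y_i=1,\quad y_i\le v_iy_0\ \text{ for all } i\in\mathcal A\Big\}.$$

The next lemma restates the observation behind Theorem 3.2 of Rusmevichientong and Topaloglu (2012).

**Lemma 3.1 (When Does a Threshold Suffice?).** *Let $e_0,\ldots,e_n$ be real numbers and let $S=\{i\in\mathcal A:e_i>0\}$. If $\sum_{i=0}^n y_ie_i\ge0$ for some $y\in Y(v)$, then $\sum_{i\in S\cup\{0\}}\phi_i(S,v)\,e_i\ge0$.*

*Proof.* We have $y_0>0$ and $0\le\sum_i y_ie_i\le y_0(e_0+\sum_{i\in S}v_ie_i)$. The sum in the conclusion is a positive multiple of the last bracket. $\square$

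Suppose that product $i$ has margin $\mu_i\le1$, and set $\mu_0=0$. For a nonempty uncertainty set $\mathcal V\subseteq\mathbb R^n_+$, let

$$Z^*(\mathcal V)=\inf_{v\in\mathcal V}\ \max_{y\in Y(v)}\ \sum_i y_i\mu_i\ \in[0,1].$$

Applying Lemma 3.1 with $e_i=\mu_i-z$ gives the following property.

$$\text{If } z\le Z^*(\mathcal V),\text{ then } \{i\in\mathcal A:\mu_i>z\}\text{ has expected margin at least } z\text{ under every } v\in\mathcal V. \tag{1}$$

Thus, a threshold that is not too high pays for itself. A blind firm needs to find the highest such threshold, although the adversary may make higher ones look good for a while.

We state our rule for this task in a general form. Step $t$ produces a reward $\xi_t\in[0,1]$ and a charge $\chi_t\ge0$ against a budget of one. Starting from $R_1=0$ and some $s_1\in(0,1]$, let $R_{t+1}=R_t+\xi_t$ and $s_{t+1}=s_t+\chi_t$. Define

$$\rho_t=\frac{R_t+576}{s_t},\qquad u_t=\rho_t+24\sqrt{\rho_t}\;s_t^{-3/4}. \tag{Target}$$

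The target $u_t$ is an optimistic forecast of the reward per unit of budget. Let $\mathcal F_t$ be the information available just before step $t$.

**Theorem 3.2 (Tracking an Unknown Rate).** *Let $U>0$ and $s_1\le1/U$. Let $\tau$ be a bounded number of steps with $\{t\le\tau\}\in\mathcal F_t$ for all $t$. Suppose that in every step $t\le\tau$, we have $s_t\le1$ and*

*(a) $\chi_t\le\xi_t/u_t+1/U$,*

*(b) $\mathbb E[\xi_t-u_t\chi_t\mid\mathcal F_t]\ge0$ whenever $u_t\le U$.*

*Then $\mathbb E[R_{\tau+1}]\ge U\,\mathbb E[\min\{s_{\tau+1},1\}]-45\sqrt U$.*

The rule does not use $U$, and no lower bound on the reward is assumed when $u_t>U$. The proof is in Appendix A.

The *threshold learner* for margins $\mu$ works in phases of $D=1,2,4,\ldots$ customers. In each phase, it restarts (Target) with $s_1=1/D$, charges $\chi_t=1/D$ per customer and offers $\{i\in\mathcal A:\mu_i>u_t/D\}$. The reward is the margin $\mu_{I_t}$ of the chosen option $I_t$.

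**Corollary 3.3 (Robust Margin Without the Uncertainty Set).** *Suppose that the threshold learner serves a bounded random number $\tau$ of customers, where each decision to serve one more depends only on the past. If the weights are chosen adaptively from $\mathcal V$, then*

$$\mathbb E\sum_{t\le\tau}\big(Z^*(\mathcal V)-\mu_{I_t}\big)\le160\,\mathbb E\sqrt\tau .$$

*Proof.* Offered products have positive margins, so we may assume $Z^*(\mathcal V)>0$. Condition on the start of a phase and take $U=DZ^*(\mathcal V)\le D$. Condition (a) is immediate, and (b) follows from (1). By Theorem 3.2, the phase contributes at most $45\sqrt D$ to the expected sum, whether or not it is completed. A phase of length $D$ starts only if $D\le\tau$. The square roots of these lengths add up to at most $\sqrt\tau/(1-2^{-1/2})$. $\square$

## 4. A Dynamic Model: Network Capacity Allocation

There are $m\ge1$ resources and $T$ periods. Resource $j$ has capacity $c_jT$, where $c_j\ge c$ for a constant $c\in(0,1]$. A sale of product $i$ earns $r_i\in(0,1]$ and uses $a_{ij}\in[0,1]$ units of resource $j$. We write $a_i=(a_{i1},\ldots,a_{im})$ and set $r_0=0$ and $a_0=0$. We refer to these data as the *network*.

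In period $t$, a customer arrives from segment $k_t\in\{1,\ldots,K\}$. Independently of the past, $k_t=k$ with probability $p_k$. The firm observes $k_t$ and offers any set of products for which enough capacity remains. An adversary, who knows the history and the offer, selects weights from a nonempty compact set $\mathcal V^{k_t}\subseteq\mathbb R_+^n$. The firm observes only the customer's choice $I_t$.

Write $\mathcal V=\mathcal V^1\times\cdots\times\mathcal V^K$. Let $\mathsf{Rev}(\pi,\mathcal V)$ be the infimum, over adversaries, of the expected revenue of a possibly randomized policy $\pi$. A firm that knows $\mathcal V$ and $p$ can guarantee

$$J(\mathcal V)=\sup_\pi\ \mathsf{Rev}(\pi,\mathcal V). \tag{Network Robust}$$

For one segment and one resource with unit requirements, this is the dynamic problem of Rusmevichientong and Topaloglu (2012) with a time-invariant uncertainty set.

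A blind policy may depend on the network and on $K$, but not on $\mathcal V$ or $p$. The value of knowing the uncertainty sets is

$$\Delta(T,K)=\sup_{\text{networks}}\ \ \inf_{\pi\text{ blind}}\ \ \sup_{\mathcal V,\,p}\ \big[J(\mathcal V)-\mathsf{Rev}(\pi,\mathcal V)\big].$$

The first supremum is over networks with the given $m$ and $c$ and any number of products.

**Theorem 4.1 (Value of Knowing the Uncertainty Sets).** *Fix $m\ge1$ and $c\in(0,1/24]$. For all sufficiently large $T$ and all $K\le T$, the following statements hold with constants that depend only on $m$ and $c$.*

*(a) If $K=1$, then $\Delta=\Theta(\sqrt T)$.*

*(b) If $K\ge2$ and $m=1$, then $\Delta=\Theta(K^{1/3}T^{2/3})$.*

*(c) If $K\ge2$ and $m=2$, then $\Delta=\Omega\big(K^{1/4}T^{3/4}/(\log T)^{1/4}\big)$ and $\Delta=O(K^{1/4}T^{3/4})$.*

*(d) If $K\ge2$ and $m\ge3$, then $\Delta=\Theta(K^{1/4}T^{3/4})$.*

We establish the upper bounds in this section, for every $c\in(0,1]$. Section 5 gives the lower bounds.

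### 4.1 Bid Prices and Known Uncertainty Sets

For $v=(v^1,\ldots,v^K)\in\mathcal V$, consider the linear program

$$F(v)=\max\Big\{\sum_{k,i}p_kr_iy^k_i:\ \sum_{k,i}p_ka_{ij}y_i^k\le c_j\ \text{ for all } j,\ \ y^k\in Y(v^k)\text{ for all }k\Big\}, \tag{Fluid}$$

and let $F^*=\inf_{v\in\mathcal V}F(v)\le1$. If the adversary always uses $v$, then the average choice probabilities of any policy are feasible for (Fluid). Hence $J(\mathcal V)\le TF^*$.

For bid prices $\lambda\in\mathbb R_+^m$, let $Z_k(\lambda)$ denote $Z^*(\mathcal V^k)$ under the margins $\mu_i=r_i-\lambda\cdot a_i$. Weak duality gives

$$F(v)\le\sum_j\lambda_jc_j+\sum_kp_k\max_{y\in Y(v^k)}\sum_iy_i\mu_i .$$

Since $\mathcal V$ is a product, we can take the infimum over each $v^k$ separately. This yields

$$F^*\le\sum_j\lambda_jc_j+\sum_kp_kZ_k(\lambda)\qquad\text{for all }\lambda\ge0. \tag{2}$$

A *bid price policy* chooses a probability vector $w_t=(w_{t0},\ldots,w_{tm})$ before it sees $k_t$, and sets $\lambda_{tj}=w_{tj}/c_j$ for $j\ge1$. It operates as long as every resource has at least one unit left. Let $\tau\le T$ be the number of periods in which it operates, and let $\mu_t=r_{I_t}-\lambda_t\cdot a_{I_t}$ be the realized margin. Define $g_{t0}=0$ and $g_{tj}=a_{I_tj}/c_j-1$ for $j\ge1$. All these numbers lie in $[-1,1/c-1]$.

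**Lemma 4.2 (Two Sources of Loss).** *Suppose that, for constants $E_1$ and $E_2$, a bid price policy satisfies*

$$\max_{0\le j\le m}\sum_{t\le\tau}g_{tj}-\sum_{t\le\tau}w_t\cdot g_t\le E_1\ \text{ on every sample path},\qquad \mathbb E\sum_{t\le\tau}\big(Z_{k_t}(\lambda_t)-\mu_t\big)\le E_2.$$

*Then its expected revenue is at least $TF^*-1/c-E_1-E_2$.*

*Proof.* We have $r_{I_t}=\mu_t+\sum_j\lambda_{tj}c_j+w_t\cdot g_t$. Both $\lambda_t$ and the event $\{t\le\tau\}$ are determined before $k_t$ is drawn. By (2), the first two terms, summed over $t\le\tau$, have expectation at least $F^*\mathbb E[\tau]-E_2$.

If $\tau<T$, then the firm has used more than $c_jT-1$ units of some resource $j$, so $\sum_{t\le\tau}g_{tj}\ge T-\tau-1/c$. If $\tau=T$, then the same inequality holds for $j=0$. Thus the third terms add up to at least $T-\tau-1/c-E_1$. The result follows because $F^*\le1$. $\square$

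To control $E_1$, divide the horizon into $N=\lceil T/\ell\rceil$ blocks of at most $\ell\le T$ periods. Within a block, keep $w_{tj}$ fixed and proportional to $\exp(\eta\sum_{t'}g_{t'j})$, where $t'$ runs over the periods of all earlier blocks.

For gains in an interval of length $\ell/c$, exponential weights have regret at most $\ln(m+1)/\eta+\eta N(\ell/c)^2/8$ over at most $N$ rounds (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). We apply this bound to the block totals, with the last block truncated at $\tau$. Choosing the best $\eta$ and using $N\ell\le2T$, we may take

$$E_1=\sqrt{T\ell\ln(m+1)}\,/\,c. \tag{3}$$

**Theorem 4.3 (Known Uncertainty Sets).** *For every $\mathcal V$ and $p$,*

$$TF^*-\big(1+\sqrt{T\ln(m+1)}\big)/c\ \le\ J(\mathcal V)\ \le\ TF^*.$$

*Proof.* Take $\ell=1$ and offer $\{i\in\mathcal A:r_i-\lambda_t\cdot a_i>Z_{k_t}(\lambda_t)\}$. By (1), Lemma 4.2 applies with $E_2=0$. The upper bound was shown above. $\square$

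### 4.2 Blind Policies for Several Segments

A blind firm cannot evaluate $Z_k(\lambda)$, but it can run a threshold learner for each segment and each bid price vector that it uses. Using fewer vectors makes learning cheaper and pacing less accurate.

**Theorem 4.4 (Few Bid Prices Suffice).** *Let $K\le T$. There is a blind policy $\pi$ such that, for all $\mathcal V$ and $p$,*

$$\mathsf{Rev}(\pi,\mathcal V)\ge TF^*-\Big(230+\frac{3\sqrt{\ln(m+1)}}{c}\Big)K^{1/4}T^{3/4}.$$

*If $m=1$, then there is a blind policy with $\mathsf{Rev}(\pi,\mathcal V)\ge TF^*-(230+3/c)K^{1/3}T^{2/3}$.*

*Proof.* Suppose that each period receives one of $N$ labels before its segment is seen, and that periods with the same label have the same bid prices. Run a separate threshold learner for each pair of a segment and a label. There are at most $KN$ learners, and together they serve at most $T$ customers. By Corollary 3.3 and the Cauchy–Schwarz inequality, we may take $E_2=160\sqrt{KNT}$.

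For the first claim, use blocks of length $\ell=\lceil\sqrt{KT}\rceil$ and label each period by its block. Then $\ell\le2\sqrt{KT}$ and $N\le2\sqrt{T/K}$. The claim follows from (3) and Lemma 4.2.

For the second claim, let $N=\lceil(T/K)^{1/3}\rceil$. Compute the exponential weights with $\ell=1$, round $w_{t1}<1$ down to a multiple of $1/N$, and use the rounded value as both the weight and the label. Rounding adds at most $T/(cN)$ to (3). Thus $E_1\le2K^{1/3}T^{2/3}/c$ and $E_2\le230K^{1/3}T^{2/3}$, and Lemma 4.2 applies again. $\square$

### 4.3 A Single Segment

When $K=1$, inequality (2) gives a valid threshold for every $\lambda$ in terms of the single number $F^*$. One target can therefore serve all bid prices.

Treat time as resource $0$, with $c_0=1$ and $a_{i0}=1$ for every option, including no purchase. Let $X_{tj}$ be the amount of resource $j$ used before period $t$, and define

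$$\epsilon=\sqrt{\frac{1+\ln(m+1)}{cT}},\qquad \eta=\epsilon cT,\qquad w_{tj}\propto\exp\Big(\frac{\eta X_{tj}}{c_jT}\Big),\qquad \chi_t(i)=\sum_{j=0}^m\frac{w_{tj}\,a_{ij}}{(1-2\epsilon)c_jT},$$

where $w_t$ is normalized to sum to one. The policy runs (Target) from $s_1=1/T$, with reward $r_{I_t}$ and charge $\chi_t(I_t)$. As long as $s_t\le1$, it offers $\{i\in\mathcal A:r_i>u_t\chi_t(i)\}$.

**Theorem 4.5 (One Segment Needs One Target).** *If $K=1$ and $\epsilon<1/2$, then this blind policy is feasible and, for every $\mathcal V$,*

$$\mathsf{Rev}(\pi,\mathcal V)\ge(1-2\epsilon)\,TF^*-45\sqrt{TF^*}.$$

*Proof.* Let $P_t=\eta^{-1}\ln\sum_{j=0}^m\exp(\eta X_{tj}/(c_jT))$, so that $P_1=\epsilon-1/\eta$. Each exponent grows by at most $\epsilon$ in a period, and $e^x\le1+(1+\epsilon)x$ on $[0,\epsilon]$. Hence

$$P_{t+1}-P_t\le(1+\epsilon)(1-2\epsilon)\chi_t(I_t)\le(1-\epsilon)\chi_t(I_t).$$

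While $s_t\le1$, we therefore have $X_{tj}/(c_jT)\le P_t\le1-1/\eta$, which gives $X_{tj}\le c_jT-1$. Every product is available and at least one period remains. In particular, the policy reaches $s_t>1$ after at most $T$ periods.

Assume $F^*>0$ and put $U=(1-2\epsilon)TF^*$, so that $s_1\le1/U$. Condition (a) of Theorem 3.2 holds for a sale by the choice of the assortment. It holds for no purchase because $\chi_t(0)\le1/((1-2\epsilon)T)\le1/U$.

For any $v\in\mathcal V$, an optimal solution $y$ of (Fluid) satisfies $\sum_iy_ir_i\ge F^*$ and $\sum_iy_i\chi_t(i)\le1/((1-2\epsilon)T)$. If $u_t\le U$, then $\sum_iy_i(r_i-u_t\chi_t(i))\ge0$, and Lemma 3.1 gives condition (b). Theorem 3.2 now shows that the expected revenue is at least $U-45\sqrt U$. $\square$

### 4.4 Operational Insights

The blind policies require $O(nm)$ arithmetic operations per period, and their guarantees hold for all $\mathcal V$ simultaneously. If the sequence of weights is fixed in advance, we may take $\mathcal V^k$ to be exactly the set of weights that it assigns to segment $k$. The firm then pays for no scenario outside these sets and has no radius to tune.

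If the weights are constant, we may take singletons. Averaging over a prior then shows that the same policy is within the stated loss of the Bayesian optimum for every prior on constant weights. Up to this loss, the firm does not have to choose between worst case and average performance.

## 5. Lower Bounds

With several segments, (2) bounds only a weighted sum of the thresholds $Z_k(\lambda)$. We now construct instances in which the way this sum splits between segments has to be learned separately at many values of $\lambda$.

Let $G_d(N)$ be the expected number of times $b\in\{0,\ldots,N-1\}$ at which simple random walk on $\mathbb Z^d$ is at its starting point.

**Theorem 5.1 (Sharing Capacity Must Be Relearned).** *Let $2\le K\le T$ and $d=\min\{m,3\}$. Let $M$ be the smallest positive integer with $T\,G_d(M^2)\le KM^4$. There are arrival probabilities and a network, with $1+d(16M+1)^d$ products and all $c_j\ge1/24$, that have the following property. For every blind policy, there are finite uncertainty sets and a sequence of weights from these sets, fixed in advance, under which the expected revenue is at most*

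$$TF^*-\frac{T}{2^{14}\,dM}.$$

*Proof.* The integer $M$ exists because $G_d(M^2)\le M^2$. Set

$$\kappa=\frac1{8d},\qquad\delta=\frac1{32M},\qquad\gamma=\frac{\kappa\delta}4=\frac1{1024\,dM}.$$

**The instance.** The first $d$ resources have $c_j=\kappa$. Any others have $c_j=1$ and are unused. A *site* is a point $x\in\{0,\delta,2\delta,\ldots,1/2\}^d$. Let

$$z(x)=\frac12-\kappa\sum_jx_j\in\Big[\frac7{16},\frac12\Big].$$

There is an *anchor* product with revenue $1$ that uses no resource. For each site $x$ and each $j\le d$, product $(x,j)$ has revenue $z(x)+x_j\le1$ and uses one unit of resource $j$. At bid prices $x$, all products of site $x$ thus have margin $z(x)$.

For a sign $\sigma\in\{-1,1\}$, let $q=z(x)+\sigma\gamma$. The vector $v(x,\sigma)$ gives weight $q/(1-q)$ to the anchor, weight $1$ to each product of site $x$, and weight $0$ to all other products.

Form $H=\lfloor K/2\rfloor$ pairs of segments, and give each paired segment probability $1/(2H)$. A leftover segment has probability zero and an arbitrary singleton uncertainty set. For each pair $h$ and site $x$, draw an independent uniform sign $\theta_{h,x}$. The two segments of pair $h$ receive the signs $\sigma_{k,x}=\theta_{h,x}$ and $\sigma_{k,x}=-\theta_{h,x}$, respectively. Let

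$$\mathcal V^k=\{v(x,\sigma_{k,x}):x\text{ is a site}\}.$$

**Step 1: For all signs, $F^*\ge1/2+\gamma/8$.** Consider a segment with weights $v(x,\sigma)$. Take any $y\in[0,2\kappa]^d$ and write $|y|=\sum_jy_j\le1/4$. Assign probability $y_j$ to product $(x,j)$, probability $q(1-|y|)$ to the anchor and probability $(1-q)(1-|y|)$ to no purchase. The last number is at least $1/4\ge2\kappa$, so this vector lies in $Y(v(x,\sigma))$. Its revenue is

$$z(x)+x\cdot y+\sigma\gamma(1-|y|)=\tfrac12+x\cdot(y-\kappa\mathbf 1)+\sigma\gamma(1-|y|).$$

Now fix any element of $\mathcal V$, and consider a pair whose segments are at sites $x$ and $x'$.

If $x=x'$, then their signs are opposite. Use $y=0$ for the positive segment and $y=2\kappa\mathbf 1$ for the negative one. Their average revenue is $1/2+\gamma/8$.

If $x\ne x'$, then we may assume that $x_j\ge x_j'+\delta$ for some $j$. Start from $\kappa\mathbf 1$ for both segments. Raise coordinate $j$ by $\kappa$ for the segment at $x$, and lower it by $\kappa$ for the other. Their average revenue is at least $1/2+\kappa\delta/2-\gamma=1/2+\gamma$.

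In both cases, the average consumption of each resource is $\kappa$. Combining the pairs gives a feasible solution of (Fluid) and proves the claim.

**Step 2: The adversary.** Divide the horizon into at most $M^2$ blocks of length $\ell=\lceil T/M^2\rceil$, of which the last may be shorter. Start at the site $(1/4,\ldots,1/4)$. Between blocks, take one step of a simple random walk with step size $\delta$, independently of the signs and the arrivals. Freeze the walk if it reaches the boundary of the cube.

Let $x_t$ be the site in period $t$. The customer in that period has weights $v(x_t,\sigma_{k_t,x_t})$. By Doob's inequality for the squared distance from the center, the walk freezes with probability at most $M^2\delta^2/(1/4)^2=1/64$.

The process $x_t$ is a nonnegative martingale, also with respect to the history of sales, and $\sum_ta_{I_t}\le\kappa T\mathbf 1$. Therefore

$$\mathbb E\sum_tx_t\cdot a_{I_t}=\mathbb E\Big[x_T\cdot\sum_ta_{I_t}\Big]\le\frac{\kappa dT}4,\qquad\mathbb E[z(x_t)]=\frac12-\frac{\kappa d}4 .$$

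Thus the firm cannot profit from moving consumption across periods. Writing $\zeta_t=r_{I_t}-x_t\cdot a_{I_t}-z(x_t)$, we obtain

$$\mathbb E\sum_tr_{I_t}\le\frac T2+\sum_t\mathbb E[\zeta_t]. \tag{4}$$

**Step 3: Any gain requires knowledge of the sign.** Condition on the firm's history through its offer in period $t$, and on $x_1,\ldots,x_t$. Let $\beta_t$ be the conditional mean of the current sign $\sigma=\sigma_{k_t,x_t}$. Suppose that the offer contains $l$ products of site $x_t$, and write $z=z(x_t)$.

If the anchor is not offered, then the mean of $\zeta_t$ is $-z/(1+l)<0$. If it is offered, then the mean of $\zeta_t$ given $\sigma$ is

$$\Gamma_\sigma=\frac{\sigma\gamma}{1+l(1-z-\sigma\gamma)}.$$

We have $|\Gamma_\sigma|\le\gamma$. Since $1-z-\gamma\ge1/4$, we also have

$$\frac{\Gamma_1+\Gamma_{-1}}2\le\frac{\gamma^2l}{(1+l/4)^2}\le\gamma^2 .$$

The conditional mean of $\zeta_t$ is $(\Gamma_1+\Gamma_{-1})/2+\beta_t(\Gamma_1-\Gamma_{-1})/2$. Hence, for any offer,

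$$\mathbb E[\zeta_t]\le\gamma^2+\gamma\,\mathbb E|\beta_t|. \tag{5}$$

**Step 4: The sign is rarely known.** Let $h$ be the pair containing $k_t$. By Jensen's inequality, $\mathbb E|\beta_t|$ can only increase if we also reveal the whole walk, all arrivals, the random seed of the policy and all signs other than $\theta_{h,x_t}$. Given these data, the expected absolute posterior mean equals the total variation distance between the two laws of the earlier choices. Only the $n_t$ earlier periods with pair $h$ and site $x_t$ have choice probabilities that depend on $\theta_{h,x_t}$.

In such a period, flipping the sign changes only the anchor's weight, say from $\nu$ to $\nu'$. The relative probabilities of the other options are unchanged. Bounding the Kullback–Leibler divergence by the chi-square divergence of the indicator of an anchor purchase gives the bound $(\nu-\nu')^2/\nu'$. Since $q\in[0.436,0.501]$, we have $|\nu-\nu'|\le8.1\gamma$ and $\nu'\ge0.77$. The divergence is therefore at most $100\gamma^2$. By the chain rule and Pinsker's inequality, the total variation distance is at most $\sqrt{50\gamma^2n_t}$.

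Let $n_t'$ be the same count for the walk that is never frozen. It equals $n_t$ unless freezing occurs. Each earlier period belongs to pair $h$ with probability $1/H$, independently of the walk. Using the definition of $M$, together with $G_d(M^2)\le M^2$ and $K\le3H$, we get

$$\mathbb E[n'_t]\le\frac{\ell\,G_d(M^2)}H\le\frac{KM^2+M^2}H\le6M^2.$$

It follows that $\mathbb E|\beta_t|\le1/64+\sqrt{300}\,\gamma M\le1/64+1/32$.

Since $\gamma\le1/1024$, inequalities (4) and (5) show that the expected revenue is at most $T(1/2+\gamma/16)$. This is an average over the signs and the walk, so the same bound holds for some realization of both. By Step 1, the revenue under that realization falls short of $TF^*$ by at least $T\gamma/16=T/(2^{14}dM)$. $\square$

*Proof of Theorem 4.1.* The upper bounds follow from Theorems 4.4 and 4.5 and the inequality $J(\mathcal V)\le TF^*$.

For the lower bound in (a), take products that use no resources and singleton uncertainty sets. In this setting, Chen, Wang and Zhou (2021) show that there are revenues for which every policy has regret $\Omega(\sqrt T)$ under some fixed weights.

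For the remaining parts, simple random walk is at its starting point after $b\ge1$ steps with probability $O(b^{-d/2})$ (Lawler and Limic, 2010). Thus

$$G_1(M^2)=O(M),\qquad G_2(M^2)=O(\log 2M),\qquad G_3(M^2)=O(1).$$

The integer $M$ in Theorem 5.1 is accordingly $O((T/K)^{1/3})$, $O((T\log T/K)^{1/4})$ and $O((T/K)^{1/4})$. These bounds give the stated rates with $TF^*$ in place of $J(\mathcal V)$. By Theorem 4.3, the two benchmarks differ by $O(\sqrt T)$, which is of smaller order. $\square$

## 6. Conclusions

For observed logit segments with separate, time-invariant uncertainty sets and unrestricted assortments, a firm can approach the optimal robust revenue without knowing the sets. We determined the minimax order of the resulting loss in both the horizon and the number of segments, except for a factor $(\log T)^{1/4}$ when there are exactly two resources.

Several questions remain. Closing that gap by our method would require a better understanding of how many well separated points a bounded planar martingale can visit. Our lower bounds for several segments use catalogs that grow with $T$, and we do not know the optimal rate for a fixed catalog. We have not optimized the constants or tested the policies numerically. Finally, our results do not cover hidden segments, limits on the assortment size, or guarantees relative to uncertainty sets that change over the season.

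## A. Appendix: Proof of Theorem 3.2

The bound is trivial if $\sqrt U\le45$, so assume that $U>2025$. Define

$$\Phi(R,s)=\sqrt{\frac{R+575}s}+14s^{-3/4},\qquad W_t=\sqrt U-\Phi(R_t,s_t),$$

and

$$f(s)=\exp\Big(\frac3{16}-3s^{-1/4}\Big),\qquad h_s(w)=\Big(\min\{1,e^{3\sqrt s\,w/2}\}-f(s)\Big)^+,\qquad\psi_s(w)=\int_{-\infty}^wh_s(x)\,dx.$$

The function $\psi_s(w)$ is nonnegative, nondecreasing and convex in $w$, and nonincreasing in $s$. Let $\Psi_t=\psi_{s_t}(W_t)$. We will show that $\Psi_1=0$ and that, for $t\le\tau$,

$$\mathbb E[\Psi_{t+1}\mid\mathcal F_t]\le\Psi_t+\tfrac23\,\mathbb E[\chi_t\mid\mathcal F_t]. \tag{6}$$

We drop the index $t$ when there is no ambiguity.

**Step 1: If $\sqrt{u_t}\ge\sqrt U-1/(12\sqrt{s_t})$, then $\Psi_t=0$.** We have

$$\sqrt u\le\sqrt\rho+12s^{-3/4},\qquad \sqrt\rho\le\sqrt{\frac{R+575}s}+\frac1{24\sqrt s}.$$

The hypothesis therefore gives $W\le-2s^{-3/4}+1/(8\sqrt s)$, which is equivalent to $3\sqrt s\,W/2\le\ln f(s)$. Hence $h_s$ vanishes on $(-\infty,W]$. In particular, $\Psi_1=0$ because $u_1\ge576/s_1>U$.

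**Step 2: If $u_t>U$, then $\Psi_{t+1}=0$.** By Step 1, we may assume that $u_{t+1}<U$, which implies $Us_{t+1}\ge576$. Condition (a) gives $\chi_t\le2/U$. Since $s^2u$ is nondecreasing in both $R$ and $s$,

$$\sqrt{u_{t+1}}\ge\sqrt U\,\frac{s_t}{s_{t+1}}\ge\sqrt U-\frac2{\sqrt U\,s_{t+1}}\ge\sqrt U-\frac1{12\sqrt{s_{t+1}}}.$$

Step 1 applies again, so (6) holds in this case.

**Step 3: If $u_t\le U$, then (6) holds.** Let

$$\alpha=\frac1{2s\sqrt\rho},\qquad\omega=\frac{3\sqrt\rho\,s^{-3/4}}u\in(0,1),\qquad e=\xi-u\chi .$$

Write $e^+$ and $e^-$ for the positive and negative parts of $e$. Condition (a) gives $|e|\le1$.

Since $\xi\le1$, we have $\Phi(R+\xi,s)-\Phi(R,s)\ge\alpha\xi$. The function $\Phi(R+\xi,\cdot)$ is convex, and its derivative at $s$ is at least

$$-\frac{\sqrt\rho+21s^{-3/4}}{2s}=-\alpha(1-\omega)u .$$

Using $u\chi\ge e^-$, we obtain

$$W_{t+1}\le W-\alpha(e+\omega u\chi)\le W-\alpha e^++(1-\omega)\alpha e^- .$$

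The monotonicity and convexity of $\psi$ then give

$$\Psi_{t+1}-\Psi_t\le-\alpha e^+\,h_s(W-\alpha)+(1-\omega)\alpha e^-\,h_s(W+\alpha). \tag{7}$$

The logarithm of $h_s(\cdot)+f(s)$ is Lipschitz with constant $3\sqrt s/2$. Moreover, because $s\le1$,

$$\omega=\frac3{24+s^{1/4}\sqrt{R+576}}\ge\frac3{2\sqrt{R+576}}=3\sqrt s\,\alpha .$$

Therefore $h_s(W-\alpha)+f(s)\ge(1-\omega)\big(h_s(W+\alpha)+f(s)\big)$, which rearranges to

$$(1-\omega)\,h_s(W+\alpha)-h_s(W-\alpha)\le\omega f(s).$$

By condition (b), the conditional mean of $e^+$ is at least that of $e^-$. The conditional mean of (7) is thus at most

$$\alpha\omega f(s)\,\mathbb E[e^-\mid\mathcal F_t]\le\alpha\omega u f(s)\,\mathbb E[\chi\mid\mathcal F_t]=\tfrac32s^{-7/4}f(s)\,\mathbb E[\chi\mid\mathcal F_t].$$

The coefficient is largest at $s^{-1/4}=7/3$, where it equals $\frac32(7/3)^7\exp(3/16-7)<2/3$. This proves (6).

**Step 4: Conclusion.** Write $R$, $s$ and $W$ for the values at index $\tau+1$. By condition (a),

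$$s\le1+\frac1{576}+\frac1U<1.003 .$$

Hence $f(s)<0.1$ and $\psi_s(W)\ge0.9\,W^+$. Summing (6) over $t\le\tau$ gives

$$\mathbb E[W^+]\le\frac23\cdot\frac{1.003}{0.9}<0.75 .$$

Let $y=\sqrt{(R+575)/s}=\sqrt U-14s^{-3/4}-W$. Since $y^2\ge2\sqrt U\,y-U$, we have

$$R+575=sy^2\ge sU-2\sqrt U\,\big(14s^{1/4}+sW^+\big).$$

Taking expectations yields $\mathbb E[R]\ge U\,\mathbb E[s]-30\sqrt U-575$. Finally, $575\le15\sqrt U$, which completes the proof. $\square$
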